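# Learning Mixtures of Linear Regressions in the Non-Realizable Setting in Polynomial Time, with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Mazumdar, Pal and Sen proposed using a mixture of $k$ linear regressions to predict a list of $k$ labels, scored by its best entry (the *min-loss*). Their algorithms and the later ones either take exponential time or need a good starting point and regularity conditions on the data. We give an algorithm for arbitrary bounded covariates that needs no initialization, separation or balance. If some $k$ lines have conditional expected min-loss at most $\sigma^2$ at every covariate, it predicts lists of size $k$ with loss $(1+\gamma)\sigma^2+\epsilon$, in time $d\cdot\epsilon^{-\mathrm{poly}(k/\gamma)}$. With no assumption on the labels, it achieves loss $O(k^{-2}\,\mathrm{OPT}^{2/(k+1)})+\epsilon$ in time $d\cdot\epsilon^{-O(k)}$. Both guarantees also hold for dependent or adversarial sequences. Among statistical query algorithms, the exponent $O(k)$ in the second running time is optimal, and at this running time the exponent of $\mathrm{OPT}$ is optimal up to a factor $O(\log k)$.

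## 1 Introduction

Mixed linear regression explains each label by one of $k$ linear functions of the covariates. Most of its theory assumes Gaussian covariates and a randomly chosen component, and aims to recover the parameters.

Ghosh et al. (2022) dropped the generative model. Their learner predicts a list of $k$ values and pays the squared error of the best one. They showed that empirical risk minimization (ERM) generalizes under this loss. Since ERM is NP-hard (Yi et al., 2014), they gave two approximate algorithms. The first, alternating minimization (AM), needs residuals bounded by some $\lambda$, separated and balanced components, and a starting point near the optimum. As Ghosh and Mazumdar (2024) point out, its analysis also needs Gaussian covariates. The second enumerates the partitions of a sub-sample, and takes time exponential in both the dimension $d$ and the inverse accuracy $1/\epsilon$.

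This leaves open the basic computational question about the model. *Can one predict good lists in polynomial time, with no warm start and no distributional assumption on the covariates?*

The hardness of ERM does not rule this out, because a learner can predict a list without finding the lines. Our learner forecasts the distribution of the label and outputs the $k$-means centers of its forecast. We show that this suffices.

### 1.1 Summary of Contributions

**An approximation scheme under bounded conditional loss:** Suppose some $k$ lines have expected min-loss at most $\sigma^2$ given the covariate. For fixed $k$ and $\gamma>0$, we achieve loss $(1+\gamma)\sigma^2+\epsilon$ in time linear in $d$ and polynomial in $1/\epsilon$, without knowing $\sigma$. In particular, of the hypotheses used for AM, the residual bound alone gives loss $(1+\gamma)\lambda^2+\epsilon$. This is our main result. (Section 4.2.)

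**A guarantee for arbitrary labels:** On every bounded data sequence we achieve loss $O(k^{-2}\,\mathrm{OPT}^{2/(k+1)})+\epsilon$, in time $d\cdot\epsilon^{-O(k)}$. For two lines the first term is $O(\mathrm{OPT}^{2/3})$. (Section 4.3.)

**Lower bounds:** For $k\ge2$, no statistical query (SQ) algorithm of polynomial complexity achieves $O(\mathrm{OPT})+\epsilon$, even with lists of any constant size. So $\sigma^2$ cannot be replaced by $\mathrm{OPT}$ in the first result. For the second result, complexity $(d/\epsilon)^{\Omega(k)}$ is necessary, and at complexity $(d/\epsilon)^{O(k)}$ the exponent of $\mathrm{OPT}$ is at most $O(\log k/k)$. (Section 5.)

### 1.2 Related Work

In the non-realizable setting, Ghosh and Mazumdar (2024) and Ghosh (2026) analyze AM and expectation maximization from a good initialization. In the realizable Gaussian setting, Cao et al. (2026) learn the distribution in time polynomial in $d$, $k$ and $1/\epsilon$. For arbitrary covariates, the exact algorithm of Lauer (2016) and the bounded-noise algorithm of Berger et al. (2022) are exponential in $d$.

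Noiseless data can be handled by fitting the product of the $k$ residuals (Vidal et al., 2003). Hojjatinia et al. (2018) extend this method to noise whose distribution is partly known. The product also appears in Section 4.3. To our knowledge, no earlier polynomial-time algorithm guarantees loss $O(\lambda^2)+\epsilon$ for arbitrary covariates and arbitrary residuals bounded by $\lambda$, even when $k=2$.

We borrow several ideas. The form of our main guarantee parallels the learning of halfspaces with Massart noise up to the noise bound (Diakonikolas et al., 2019). Our forecaster is kernel defensive forecasting (Vovk et al., 2005), in the form given by Farina and Perdomo (2026). Optimizing a loss against such a forecast is the principle of loss outcome indistinguishability (Gopalan et al., 2023). Clearing the denominator of a rational approximation goes back to Beigel et al. (1995) and Klivans et al. (2004). Our decomposition into scales resembles coreset constructions (Har-Peled and Kushal, 2007). The lower bounds use the hidden-direction method (Diakonikolas et al., 2017) with a polynomial embedding, as in Diakonikolas and Kane (2022).

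The new ingredients are the two certificates in Lemmas 4.3 and 4.6, and the hard instances.

## 2 Problem Formulation

Throughout, $x\in\mathbb R^d$ has $\|x\|\le1$, labels satisfy $|y|\le1$, and $\Theta=(\theta_1,\dots,\theta_k)$ has $\|\theta_j\|\le1$. Other bounds reduce to these by scaling. Write $\Theta x=(\langle\theta_j,x\rangle)_{j\le k}\in[-1,1]^k$. For a list $u$, define
$$\operatorname{dist}(y,u)=\min_j|y-u_j|,\qquad \ell(u,y)=\operatorname{dist}(y,u)^2 .$$
Under a distribution $\mathcal D$, a list predictor $h$ has risk $L(h)=\mathbb E\,\ell(h(x),y)$, and $\mathrm{OPT}=\min_\Theta\mathbb E\,\ell(\Theta x,y)$.

We prove the upper bounds in a sequential model. In round $t=1,\dots,n$, the learner sees $x_t$, predicts a list of size $k$, and then sees $y_t$. The data may be any deterministic or random sequence that is independent of the learner's coins. Let $L_n$ be the learner's average min-loss, in expectation over its coins. The ERM value is
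$$\mathrm{OPT}_n=\min_\Theta\frac1n\sum_{t=1}^n\ell(\Theta x_t,y_t).$$
Running times count arithmetic operations, and $\epsilon,\gamma\in(0,1/2]$.

**Remark 2.1.** Our predictor is not a tuple of linear functions, and this is unavoidable. To see why, adapt the reduction of Yi et al. (2014) to monotone 2-in-4 SAT. Use the points $(e_i,\pm d^{-1/2})$ for each variable $i$, and $(\frac12\sum_{i\in C}e_i,\,0)$ for each clause $C$. A satisfying assignment gives two lines of zero loss. Conversely, if two lines leave all residuals below $0.1d^{-1/2}$, the signs of either one satisfy the formula. So finding lines of inverse-polynomial loss is NP-hard even when $\mathrm{OPT}=0$.

## 3 Generalization Guarantees

Sequential bounds give risk bounds by the standard online-to-batch conversion.

**Proposition 3.1.** *Run a sequential learner on $n$ independent samples from $\mathcal D$. Choose $t\in[n]$ uniformly, and let $h$ be the prediction rule of round $t$, with its coins fixed. Then $\mathbb E\,L(h)=\mathbb E\,L_n$. Moreover, $\mathbb E\,\mathrm{OPT}_n\le\mathrm{OPT}$.*

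*Proof.* The rule of round $t$ is independent of $(x_t,y_t)$. For the second claim, evaluate the empirical loss at a population minimizer. ∎

## 4 Algorithms in the Non-Realizable Setting

### 4.1 The Forecast-and-Cluster Algorithm

We round labels to a uniform grid $Y\subset[-1,1]$ of size $O(\epsilon^{-k-1})$, so that every loss changes by at most $\epsilon^{k+1}$. A *forecast* is a distribution $p$ on $Y$, and $\mathbb E_p$ denotes expectation over a label drawn from $p$. Let
$$\kappa(p)=\min_{c\in[-1,1]^k}\mathbb E_p\,\ell(c,\cdot)\le1,$$
and let $c(p)$ be a minimizer. This is one-dimensional $k$-means, which dynamic programming solves in time $\mathrm{poly}(k,|Y|)$.

A *test* $T$ assigns to each forecast $p$ and label $y$ a polynomial $T_p(u,y)$ in $u\in\mathbb R^k$. The algorithm takes a finite family of tests of degree at most $D$. The family always includes $T_p(u,y)=\ell(c(p),y)$, which has degree zero.

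Let $A(p)$ be the matrix whose entry in row $y$ and column $(T,\alpha)$ is the coefficient of $u^\alpha$ in $T_p(u,y)$. Let $M\ge1$ bound $\|A(p)\|_{\rm op}$ for all $p$, and put
$$\phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes D}),\qquad \Gamma=M\sqrt{2(D+1)}.$$
Write $\Pi$ for Euclidean projection onto the set of forecasts, and $e_y$ for the point mass at $y$.

> **Algorithm 1: Forecast and cluster**
>
> Set $G_0=0$. For $t=1,\dots,n$:
>
> 1. **Forecast.** Receive $x_t$. Let $p_{t,1}$ be uniform. For $i=1,\dots,n^2$, set
> $$p_{t,i+1}=\Pi\big(p_{t,i}+(n\Gamma)^{-2}A(p_{t,i})\,G_{t-1}\phi(x_t)\big).$$
> 2. **Cluster.** Draw $i\in[n^2]$ uniformly and predict the list $c(p_{t,i})$.
> 3. **Update.** Receive $y_t$. Set $g_t=n^{-2}\sum_{i\le n^2}A(p_{t,i})^\top(e_{y_t}-p_{t,i})$ and $G_t=G_{t-1}+g_t\,\phi(x_t)^\top$.

The matrix $G_t$ need not be stored, because $G_{t-1}\phi(x)=\sum_{s<t}g_s\sum_{j=0}^D\langle x_s,x\rangle^j$. The running time is therefore linear in $d$.

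Given $\Theta$, let $\operatorname{Avg}$ denote the average over $t\in[n]$ and $i\in[n^2]$, with $(p,u,y)=(p_{t,i},\Theta x_t,y_t)$. The next lemma is the usual guarantee of defensive forecasting. Appendix A gives its proof.

**Lemma 4.1.** *Let $\delta=2^{D+k+1}\Gamma/\sqrt n$. For every data sequence, every $\Theta$, and every test $T$ in the family,*
$$\big|\operatorname{Avg}\,[\,T_p(u,y)-\mathbb E_pT_p(u,\cdot)\,]\big|\le\delta .$$
*In particular, $L_n\le\operatorname{Avg}\kappa(p)+\delta$.*

It remains to choose tests that force $\kappa(p)$ to be small on average.

### 4.2 Theoretical Guarantees under Bounded Conditional Loss

For a fixed $\Theta$, let
$$\rho_t=\mathbb E\,[\,\ell(\Theta x_t,y_t)\mid x_1,y_1,\dots,x_{t-1},y_{t-1},x_t\,].$$

**Theorem 4.2.** *There are $n_0,B\le\epsilon^{-\mathrm{poly}(k/\gamma)}$ and a family of tests with the following property. For $n\ge n_0$, Algorithm 1 runs in time $d\cdot n^{O(1)}$, and for every data process, every $\Theta$ and every $\sigma\ge0$,*
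$$\mathbb E\,L_n\le(1+\gamma)\sigma^2+\epsilon+\frac Bn\sum_{t=1}^n\mathbb E\,(\rho_t-\sigma^2)_+ .$$
*In particular, if the samples are i.i.d. and $\mathbb E[\ell(\Theta x,y)\mid x]\le\sigma^2$ almost surely, then $n_0$ samples give a predictor with $\mathbb E\,L(h)\le(1+\gamma)\sigma^2+\epsilon$.*

The theorem rests on the following certificate.

**Lemma 4.3.** *For every forecast $p$ with $\kappa(p)\ge\epsilon$, there are polynomials $Q_p(u)$ and $N_p(u,y)$, $y\in Y$, such that for all $u\in[-1,1]^k$,*
$$Q_p(u)\ge1,\qquad N_p(u,y)\le Q_p(u)\,\ell(u,y),\qquad \mathbb E_pN_p(u,\cdot)\ge(1-\gamma)\,\kappa(p)\,Q_p(u).$$
*Their degree is $\mathrm{poly}(k/\gamma)$, independently of $\epsilon$. Their coefficients, and the time to compute them, are at most $\epsilon^{-\mathrm{poly}(k/\gamma)}$.*

*Proof Sketch:* A polynomial of constant degree cannot resolve the min-loss at scale $\sqrt\epsilon$. A rational function can, at a bounded number of locations and scales. We show that $\mathrm{poly}(k/\gamma)$ of these suffice for any one forecast. The common denominator $Q_p$ may be large, but it does not depend on the label. Multiplying by it therefore preserves the inequality $\rho_t\le\sigma^2$. Consequently, forecasts with $(1-\gamma)\kappa(p)>\sigma^2$ overestimate $N_p$, and Lemma 4.1 bounds their total excess. The full proofs are in Appendix B.

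**Remark 4.4.** The last term in Theorem 4.2 vanishes in two cases of interest. One is a dataset with residuals at most $\lambda$, where $\sigma=\lambda$. The other is the model $y_t=\langle\theta_{j_t},x_t\rangle+\xi_t$, where $\xi_t$ has conditional second moment at most $\sigma^2$. The noise need not be centered or identically distributed. The component $j_t$ may depend on anything, including $\xi_t$. The covariate may contain past labels, so bounded autoregressions with arbitrary switching are covered.

### 4.3 Theoretical Guarantees for Arbitrary Labels

**Theorem 4.5.** *There are an absolute constant $C$, a number $n_0\le\epsilon^{-O(k)}$ and a family of tests with the following property. For $n\ge n_0$, Algorithm 1 runs in time $d\cdot n^{O(1)}$, and on every data sequence,*
$$L_n\le Ck^{-2}\,\mathrm{OPT}_n^{2/(k+1)}+\epsilon .$$
*Hence, for every distribution, $n_0$ samples give a predictor with $\mathbb E\,L(h)\le Ck^{-2}\,\mathrm{OPT}^{2/(k+1)}+\epsilon$.*

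For comparison, one can fit the product of the residuals by least squares and predict the real parts of its roots. Jensen's inequality gives $O(\mathrm{OPT}^{1/k})$ for that method. The better exponent comes from a second certificate, which has no denominator.

**Lemma 4.6.** *Let $\tau\le1$ be a power of two, and let $b_k=2^k(k+1)^2/k!$. For every forecast $p$ there are polynomials $N_p(u,y)$ of degree at most $2k$ such that for all $u\in[-1,1]^k$,*
$$N_p(u,y)\le\ell(u,y),\qquad \kappa(p)\le2\tau^2+b_k\,\tau^{1-k}\,\mathbb E_pN_p(u,\cdot).$$
*Their coefficients are at most $8\tau^{-2k}$ in absolute value, and can be computed in time $\mathrm{poly}(2^k,|Y|,1/\tau)$.*

*Proof Sketch:* A list of size $k$ cannot be close to $k+1$ separated labels. Lagrange interpolation gives a polynomial inequality that expresses this. If $\kappa(p)$ is large, linear programming duality packs many such $(k+1)$-tuples into $p$. The full proofs are in Appendix C.

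## 5 Lower Bounds

An SQ learner of *complexity* $U$ (Kearns, 1998) makes at most $U$ adaptive queries $f(x,y)\in[-1,1]$. Each is answered by $\mathbb E_{\mathcal D}f$ up to an error $1/U$. For i.i.d. data, Theorems 4.2 and 4.5 can be implemented with complexity $(d/\epsilon)^{\mathrm{poly}(k/\gamma)}$ and $(d/\epsilon)^{O(k)}$, respectively (Appendix A).

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. Fix $k\ge2$, $K\ge1$ and $a\ge1$. Consider an SQ learner that, for all $d$ and $\epsilon$, has complexity $(d/\epsilon)^a$ and outputs an arbitrary predictor $h$ with lists of size $K$.*

*(a) Suppose $a\ge k$, and there are constants $C,\alpha>0$ such that $\mathbb E\,L(h)\le C\cdot\mathrm{OPT}^\alpha+\epsilon$ on every distribution. Then*
$$\alpha\le\Big(1+\frac{c\,k^2}{a\log a}\Big)^{-1}.$$

*(b) Suppose $\mathbb E\,L(h)\le F(\lambda)+\epsilon$ whenever some $\Theta$ has $\operatorname{dist}(y,\Theta x)\le\lambda$ almost surely, where $F(\lambda)\to0$ as $\lambda\to0$. Then $a\ge ck$.*

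Part (a) gives $\alpha<1$ for every learner of polynomial complexity, and $\alpha=O(\log k/k)$ when $a=O(k)$.

*Proof Sketch:* We hide a direction $v$ in a Gaussian vector $\xi$. The label is a rapidly oscillating function of $\langle v,\xi\rangle$, made of $k-1$ Chebyshev polynomials placed side by side. A tensor embedding makes each piece linear. The level sets are dense enough to support distributions with many Gaussian moments, so statistical queries cannot detect that the label depends on $\xi$. The last component predicts zero, which bounds the loss on the tail that the pieces do not cover. The full proof is in Appendix D.

## 6 Conclusion

For every fixed $k$, lists can be predicted in polynomial time with loss arbitrarily close to the conditional noise bound, although finding the lines is NP-hard. Our polynomial in $k/\gamma$ is large, and we do not know whether the exponent must grow as $\gamma\to0$. For arbitrary labels, two questions remain. One is the factor $\log k$ between Theorems 4.5 and 5.1. The other is whether running times $(d/\epsilon)^a$ with $a\gg k$ allow a better exponent of $\mathrm{OPT}$.

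# Appendix

## A Proof of Lemma 4.1

Matrices other than $A(p)$ carry the Frobenius norm. Let $Z_t=g_t\phi(x_t)^\top$. Since $\|e_y-p\|^2\le2$ and $\|\phi(x)\|^2\le D+1$, we have $\|Z_t\|\le\Gamma$ and $\|G_{t-1}\|\le n\Gamma$. So $W_i=A(p_{t,i})G_{t-1}\phi(x_t)$ has norm at most $n\Gamma^2$.

Put $\eta=(n\Gamma)^{-2}$. Projection does not increase the distance to $e_{y_t}$, so
$$\|p_{t,i+1}-e_{y_t}\|^2\le\|p_{t,i}-e_{y_t}\|^2-2\eta\langle W_i,e_{y_t}-p_{t,i}\rangle+\eta^2n^2\Gamma^4 .$$
Summing over $i\le n^2$ gives
$$\langle G_{t-1},Z_t\rangle=\frac1{n^2}\sum_i\langle W_i,e_{y_t}-p_{t,i}\rangle\le\frac1{\eta n^2}+\frac{\eta n^2\Gamma^4}2=\frac32\Gamma^2 .$$
Thus $\|G_t\|^2\le\|G_{t-1}\|^2+4\Gamma^2$, and $\|G_n\|\le2\Gamma\sqrt n$.

For $|\alpha|\le D$ we have $(\Theta x)^\alpha=\langle\Theta^{\otimes\alpha},\phi(x)\rangle$, where $\Theta^{\otimes\alpha}=\theta_1^{\otimes\alpha_1}\otimes\dots\otimes\theta_k^{\otimes\alpha_k}$ is placed in block $|\alpha|$ and has norm at most one. The average in the lemma therefore equals
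$$\frac1n\sum_\alpha\big\langle\text{row }(T,\alpha)\text{ of }G_n,\ \Theta^{\otimes\alpha}\big\rangle .$$
There are at most $2^{D+k}$ multi-indices, which proves the bound. The last claim follows by using the test $\ell(c(p),y)$. ∎

**SQ implementation.** Replace $Z_t$ by an estimate of its mean over $(x_t,y_t)\sim\mathcal D$, with error at most $\Gamma/n$. This takes one query per entry, and $\phi$ has at most $(d+1)^D$ coordinates. The calculation above gives $\|G_n\|\le3\Gamma\sqrt n$, so the sum of the true means has norm at most $4\Gamma\sqrt n$. Hence Lemma 4.1 holds with $2\delta$ in place of $\delta$, where $\operatorname{Avg}$ now includes the expectation over $\mathcal D$. The proofs below then give the same risk bounds.

## B Proof of Theorem 4.2

### B.1 Proof of Lemma 4.3

Write $\kappa=\kappa(p)$ and $(c_1,\dots,c_k)=c(p)$. Set
$$\eta=\frac{\gamma}{2272\,k},\qquad\beta=\frac{\gamma\eta}{100\,k^2}.$$

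**Step 1: Truncating the loss.** Assign each label to a nearest center. Let $\pi_l$ be the mass of cluster $l$, and let $r_l=\sqrt{\kappa/\pi_l}\in[\sqrt\epsilon,\infty]$. For $y$ in cluster $l$, let its *scale* $s(y)$ be the least power of two that is at least
$$\min\{2,\ \max(|y-c_l|,\,r_l)\}.$$
Then
$$\sqrt\epsilon\le s(y)\le2,\qquad|y-c_l|\le s(y),\qquad\mathbb E_p\,s^2\le4(\kappa+k\kappa)\le8k\kappa.\tag{1}$$
Let $f(u,y)=\min\{\operatorname{dist}(y,u),\,5s(y)\}^2$, so that $f\le\ell$. We claim that
$$\mathbb E_pf(u,\cdot)\ge\kappa\qquad\text{for all }u\in[-1,1]^k.\tag{2}$$

Suppose first that $\operatorname{dist}(c_l,u)\le4r_l$ for every $l$. For $y$ in cluster $l$, we then have $\operatorname{dist}(y,u)\le\min\{2,|y-c_l|+4r_l\}\le5s(y)$. So $f=\ell$, and (2) follows from the definition of $\kappa$.

Otherwise $\operatorname{dist}(c_l,u)>4r_l$ for some $l$, and in particular $r_l<1/2$. By Markov's inequality, the labels of cluster $l$ within $2r_l$ of $c_l$ have mass at least $3\pi_l/4$. Each has $\operatorname{dist}(y,u)\ge2r_l$ and $s(y)\ge r_l$. Together they contribute at least $3\pi_lr_l^2=3\kappa$. This proves (2).

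**Step 2: Grouping the scales.** A cluster may have about $\log(1/\epsilon)$ scales, which is too many to treat separately. Define the *weight* of a set $S$ of labels as $\mathbb E_p[s^2\mathbf 1_S]$.

In each cluster, go through the scales in increasing order and cut them into consecutive *runs*. A run starts with one scale, and is extended as long as the weight of its labels stays at most $\beta\kappa$. Call a run *light* if its weight is at most $\beta\kappa$, and *heavy* otherwise. A heavy run has a single scale. Two consecutive runs have total weight above $\beta\kappa$. By (1), there are at most $k+16k/\beta$ runs in all.

Fix a label $y$ with center $c$ and scale $s$. Put
$$g_y^*(v)=\min\{|y-v|/s,\,5\},$$
so that $f(u,y)=s^2\min_jg_y^*(u_j)^2$. If $y$ is in a heavy run, let $g_y=g_y^*$. If $y$ is in a light run with smallest scale $a$ and largest scale $b$, let
$$g_y(v)=\frac{|y-c|}{s}\Big(1-\chi\Big(\frac{v-c}{\eta a}\Big)\Big)+5\,\chi\Big(\frac{v-c}{b}\Big),\qquad\chi(z)=\min\{1,(|z|-6)_+\}.$$

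The first term is nonzero only when $|v-c|<7\eta a$, and there $g_y^*(v)$ is within $7\eta$ of $|y-c|/s$. The second is nonzero only when $|v-c|>6b$, and there $g_y^*(v)=5$. These two regions are disjoint. It follows that $0\le g_y\le5$ and $g_y\le g_y^*+7\eta$ everywhere. Moreover, $|g_y(v)-g_y^*(v)|\le7\eta$ unless
$$6\eta a<|v-c|<7b.\tag{3}$$

Say that $u$ *hits* a light run if some $u_j$ satisfies (3). Let $H(u)$ be the set of labels in the light runs that $u$ hits. The function $F(u,y)=s^2\min_jg_y(u_j)^2$ satisfies
$$f-70\eta s^2-25s^2\,\mathbf 1\{y\in H(u)\}\ \le\ F\ \le\ f+70\eta s^2.\tag{4}$$

To bound the weight of $H(u)$, fix a center $c$ and a coordinate $j$, and let $z=|u_j-c|$. If $u_j$ satisfies (3), then $[a,b]$ meets $(z/7,\,z/(6\eta))$. Within a cluster, the intervals $[a,b]$ are disjoint and their endpoints are powers of two. So at most $1+\log_2(7/(6\eta))\le2/\eta$ of them meet this interval. Summing over centers and coordinates gives
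$$\mathbb E_p\,[\,s^2\mathbf 1_{H(u)}\,]\le2k^2\beta\kappa/\eta.\tag{5}$$

**Step 3: Rational approximation.** A *chart* is a pair $(c,w)$ with $w>0$. It maps $v\in\mathbb R$ to the coordinate $z=(v-c)/w$ and the angle $\vartheta=2\arctan z\in\mathbb R/2\pi\mathbb Z$. Give a heavy run the chart $(c,s)$, and give a light run the charts $(c,\eta a)$ and $(c,b)$. Let $\mathcal C$ be the set of all these charts. Then $|\mathcal C|=O(k/\beta)$.

A 1-Lipschitz function of $z$ that is constant on $\{|z|\ge7\}$ is a 25-Lipschitz function of $\vartheta$ on the circle, because $dz/d\vartheta=(1+z^2)/2$. This applies to $\chi$, and to $g_y^*$ in the chart $(c,s)$.

Now regard the angles of $u_1,\dots,u_k$ in the charts of $y$'s run as independent variables. There are at most $2k$ of them. The formula for $g_y$ takes values in $[0,6]$ and is 125-Lipschitz in each angle. Thus $F(u,y)=s^2\Phi_y(\text{angles})$, where $\Phi_y$ takes values in $[0,36]$ and is 1500-Lipschitz in each angle.

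For an integer $m\ge1$ and $0\le i\le m+1$, let
$$\vartheta_i=\frac{2\pi i}{m+2},\qquad\omega_i(\vartheta)=\frac1{C_m}\cos^{2m}\frac{\vartheta-\vartheta_i}2,\qquad C_m=\frac{m+2}{4^m}\binom{2m}m\ge\frac12 .$$
Averaging over these nodes integrates trigonometric polynomials of degree at most $m+1$ exactly. Applying this to the powers $2m$ and $2m+2$ of the cosine gives
$$\sum_i\omega_i(\vartheta)=1,\qquad\sum_i\omega_i(\vartheta)\sin^2\frac{\vartheta-\vartheta_i}2=\frac1{2m+2}.$$
So replacing $\vartheta$ by $\vartheta_i$ with probability $\omega_i(\vartheta)$ moves it by at most $\pi/\sqrt{2m+2}$ in expectation.

Round the angles independently in this way, and let $\widetilde F(u,y)$ be the expectation of $s^2\Phi_y$ at the rounded angles. For a suitable $m=O(k^2/\eta^2)$,
$$|\widetilde F-F|\le\eta s^2.\tag{6}$$
In the coordinate $z$, the rounding probabilities are rational functions:
$$\omega_i=\frac{\big(\cos(\vartheta_i/2)+z\sin(\vartheta_i/2)\big)^{2m}}{C_m\,(1+z^2)^m}.$$
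Consequently, both of the following are polynomials in $u$:
$$Q_p(u)=\prod_{(c,w)\in\mathcal C}\ \prod_{j=1}^k\Big(1+\frac{(u_j-c)^2}{w^2}\Big)^m,\qquad N_p(u,y)=Q_p(u)\big(\widetilde F(u,y)-71\eta\,s(y)^2\big).$$

**Step 4: Verification.** Clearly $Q_p\ge1$. By (4) and (6), $N_p/Q_p\le f\le\ell$. By (1), (2) and (4)–(6),
$$\frac{\mathbb E_pN_p(u,\cdot)}{Q_p(u)}\ge\kappa-142\eta\cdot8k\kappa-\frac{50k^2\beta\kappa}\eta=(1-\gamma)\kappa.$$
The degree is at most $D=2mk|\mathcal C|=O(k^9/\gamma^4)$.

Each polynomial is a sum of at most $(m+2)^{2k}+1$ explicit terms. Each term is a scalar of size $2^{O(k)}$ times a product of at most $D$ linear or quadratic factors. Since every chart has $w\ge\eta\sqrt\epsilon$, these factors have coefficients $O(\eta^{-2}\epsilon^{-1})$. Expanding the products gives the stated bounds on coefficients and time. ∎

### B.2 Completing the proof

Assume first that the labels lie in $Y$. For $1\le j\le1/\epsilon$, use the test
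$$T^j_p(u,y)=\mathbf 1\{\kappa(p)\ge j\epsilon\}\,N_p(u,y).$$
By Lemma 4.3, there are $M,B\le\epsilon^{-\mathrm{poly}(k/\gamma)}$ such that $\|A(p)\|_{\rm op}\le M$, and $Q_p\le B$ on $[-1,1]^k$. Choose $n_0\le\epsilon^{-\mathrm{poly}(k/\gamma)}$ so that $\delta\le\epsilon$ in Lemma 4.1, and so that $n_0$ exceeds the time to compute $A(p)$. This gives the running time.

Fix $\Theta$ and $\sigma$. Let $j$ be the least positive integer with $(1-\gamma)j\epsilon\ge\sigma^2$, and let $I=\mathbf 1\{\kappa(p)\ge j\epsilon\}$. If $j>1/\epsilon$, then $I=0$ identically. When $I=1$, the quantity $(1-\gamma)\kappa(p)-\sigma^2$ is nonnegative. Therefore
$$\begin{aligned}
\operatorname{Avg}\big[I\,((1-\gamma)\kappa(p)-\sigma^2)\big]
&\le\operatorname{Avg}\big[I\,Q_p(u)\,((1-\gamma)\kappa(p)-\sigma^2)\big]\\
&\le\operatorname{Avg}\big[I\,(\mathbb E_pN_p(u,\cdot)-\sigma^2Q_p(u))\big]\\
&\le\epsilon+\operatorname{Avg}\big[I\,Q_p(u)\,(\ell(u,y)-\sigma^2)\big].
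\end{aligned}$$
The last step uses Lemma 4.1 for $T^j$, followed by $N_p\le Q_p\ell$.

In round $t$, the factor $I\,Q_p(u)\in[0,B]$ is determined by the past data and $x_t$. Taking expectations thus replaces $\ell(u,y)$ by $\rho_t$. When $I=0$, minimality of $j$ gives $(1-\gamma)\kappa(p)-\sigma^2\le\epsilon$. Hence
$$(1-\gamma)\,\mathbb E\operatorname{Avg}\kappa(p)\le\sigma^2+2\epsilon+\frac Bn\sum_t\mathbb E\,(\rho_t-\sigma^2)_+ .$$
Now use $L_n\le\operatorname{Avg}\kappa(p)+\epsilon$ and $(1-\gamma)^{-1}\le1+2\gamma$.

For general labels, rounding changes $L_n$ and each $\rho_t$ by at most $\epsilon$, so we apply the bound with $\sigma^2+\epsilon$ in place of $\sigma^2$. Adjusting $\gamma$, $\epsilon$ and $B$ by constant factors proves the sequential statement. Proposition 3.1 gives the i.i.d. statement. ∎

## C Proof of Theorem 4.5

### C.1 Proof of Lemma 4.6

**Step 1: An inequality for one tuple.** Call a tuple of labels $\mathbf y=(y_0<\dots<y_k)$ *admissible* if consecutive entries differ by at least $2\tau$. For such a tuple, define
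$$\Delta_i=\min_{l\ne i}|y_i-y_l|,\qquad w_i=\prod_{l\ne i}(y_i-y_l),\qquad a_i(u)=\frac1{w_i}\prod_{j=1}^k(y_i-u_j),\qquad z_i=\frac{\operatorname{dist}(y_i,u)}{\Delta_i}.$$
By Lagrange interpolation, if $\deg P\le k$, then $\sum_iP(y_i)/w_i$ is the coefficient of $y^k$ in $P$. In particular, $\sum_ia_i=1$. We claim that
$$|a_i|\le\Lambda z_i\quad\text{with }\Lambda=\frac{(2/\tau)^{k-1}}{k!},\qquad\text{and}\qquad|a_i|\le2z_i\sum_l|a_l|.\tag{7}$$

For the first bound, the numerator of $a_i$ is at most $2^{k-1}\operatorname{dist}(y_i,u)$ in absolute value. The $j$-th nearest other entry is at distance at least $2\tau\lceil j/2\rceil\ge j\tau$ from $y_i$. So $|w_i|\ge\Delta_i\,\tau^{k-1}k!$.

The second bound is trivial if $z_i\ge1/2$. Otherwise, let $u_j$ be nearest to $y_i$, so that $|y_l-u_j|\ge\Delta_i/2$ for all $l\ne i$. Apply the interpolation identity to $\prod_{j'\ne j}(y-u_{j'})$, which has degree $k-1$. This gives
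$$a_i=-(y_i-u_j)\sum_{l\ne i}\frac{a_l}{y_l-u_j},$$
and (7) follows.

Let $S=\sum_la_l^2$ and $\mu=1/(2(k+1)\Lambda)$. Define the polynomial
$$H_i^{\mathbf y}(u)=\mu a_i-2(k+1)\mu^2S+\frac{a_i^2}{2\Lambda^2}.$$
By (7), we have $\mu a_i\le2\mu z_i\sqrt{(k+1)S}\le z_i^2/2+2(k+1)\mu^2S$, and also $a_i^2/(2\Lambda^2)\le z_i^2/2$. When we sum $H_i^{\mathbf y}$ over $i$, the multiples of $S$ cancel. Thus
$$H_i^{\mathbf y}(u)\le\frac{\ell(u,y_i)}{\Delta_i^2},\qquad\sum_{i=0}^kH_i^{\mathbf y}(u)=\mu.\tag{8}$$

**Step 2: Packing tuples.** Round each $p(y)$ down to a multiple $p'(y)$ of $\tau^2/(4|Y|)$. Let $V$ be the value of the following linear program over admissible tuples:
$$\max_{\nu\ge0}\ \sum_{\mathbf y}\nu(\mathbf y)\quad\text{subject to}\quad\sum_{(\mathbf y,i):\,y_i=y}\frac{\nu(\mathbf y)}{\Delta_i(\mathbf y)^2}\le p'(y)\quad\text{for all }y\in Y.\tag{9}$$
By duality, there is a function $r\ge0$ on $Y$ with $\sum_yp'(y)r(y)=V$ and $\sum_ir(y_i)/\Delta_i^2\ge1$ for every admissible tuple.

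Around each $y$, place a closed interval of radius $\max\{\tau,\sqrt{(k+1)r(y)}\}$. If $k+1$ of these intervals were pairwise disjoint, their centers would form an admissible tuple with $\Delta_i^2>(k+1)r(y_i)$ for all $i$. This contradicts the dual constraint.

A finite family of intervals with no $k+1$ pairwise disjoint members can be pierced by $k$ points: repeatedly take the leftmost right endpoint among the intervals not yet pierced. Clip these points to $[-1,1]$ and use them as centers. The mass lost in rounding $p$ costs at most $\tau^2$, so
$$\kappa(p)\le2\tau^2+(k+1)V.\tag{10}$$

**Step 3: The certificate.** Let $\nu$ be optimal in (9). Put $N_p(u,y)=0$ if $p(y)=0$, and otherwise
$$N_p(u,y)=\frac1{p(y)}\sum_{(\mathbf y,i):\,y_i=y}\nu(\mathbf y)\,H_i^{\mathbf y}(u).$$
By (8) and (9), $N_p\le\ell$ and $\mathbb E_pN_p=\mu V$. Since $(k+1)/\mu=b_k\tau^{1-k}$, inequality (10) is the required bound.

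If no admissible tuple exists, then $N_p=0$. Otherwise $k\tau\le1$, and so $\Lambda\ge1$. The absolute values of the coefficients then sum to at most $\tau^{-k}$ for $a_i$, and to at most $2\tau^{-2k}$ for $H_i^{\mathbf y}$. Since $\Delta_i\le2$, the constraints in (9) give the bound $8\tau^{-2k}$ for $N_p$.

Finally, $\Delta_i$ depends only on $y_i$ and its neighbors in the tuple. View admissible tuples as source-to-sink paths in a layered graph with vertices $(i,y_{i-1},y_i)$, $1\le i\le k$. Each load $1/\Delta_i^2$ is then attached to one edge. So (9) is equivalent to a rational linear program in $O(k|Y|^3)$ edge flows. Solving it and decomposing the flow into paths gives an optimal $\nu$ in polynomial time. ∎

### C.2 Completing the proof

Use the polynomials of Lemma 4.6 as tests, one for each power of two $\tau\in[\epsilon,1]$. Then $D=2k$ and $M\le\epsilon^{-O(k)}$, so some $n_0\le\epsilon^{-O(k)}$ ensures $\delta\le\epsilon^k$ and the stated running time.

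Assume first that the labels lie in $Y$. Applying Lemma 4.1 with an ERM solution $\Theta$ gives, for each $\tau$,
$$\operatorname{Avg}\kappa(p)\le2\tau^2+b_k\tau^{1-k}(\mathrm{OPT}_n+\epsilon^k).$$
Let $\tau_0=(b_k\mathrm{OPT}_n)^{1/(k+1)}$. If $\tau_0\le1$, take the least power of two $\tau\ge\max(\tau_0,\epsilon)$. Since $\sup_kb_k<\infty$, we obtain
$$L_n\le9\tau_0^2+O(\epsilon).$$
If $\tau_0>1$, the same bound is trivial. Stirling's formula gives $b_k^{2/(k+1)}=O(k^{-2})$.

Rounding the labels changes $L_n$ by at most $\epsilon$, and increases $\mathrm{OPT}_n^{2/(k+1)}$ by at most $\epsilon^2$. Rescaling $\epsilon$ proves the sequential statement. The i.i.d. statement follows from Proposition 3.1 and Jensen's inequality. ∎

## D Proofs from Section 5

Let $Z\sim\mathcal N(0,1)$, and let $P$ be a polynomial of degree at most $m$. We use three classical facts.

- **Freud's inequality:** $\mathbb E|P'(Z)|\le C_F\sqrt m\,\mathbb E|P(Z)|$ for an absolute constant $C_F$ (see Eskenazis and Ivanisvili, 2018, Theorem 1).
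- **Hypercontractivity:** $(\mathbb E\,P(Z)^2)^{1/2}\le3^m\,\mathbb E|P(Z)|$.
- **Cramér's inequality:** the orthonormal Hermite polynomials for $\mathcal N(0,1)$ are at most $2e^{z^2/4}$ in absolute value.

### D.1 Matching moments on a level set

Fix integers $r,m\ge1$, and reals $w>0$ and $\zeta\in(0,1]$. Let $R=(k-1)w$. Cut $[-R,R]$ into $k-1$ windows of length $2w$, with centers $z_1,\dots,z_{k-1}$. On window $j$, define
$$g(z)=\mathsf T_r\big((z-z_j)/w\big),$$
where $\mathsf T_r$ is the Chebyshev polynomial of degree $r$.

**Lemma D.1.** *There is an absolute constant $c_1>0$ such that the following holds whenever $w\le c_1r/\sqrt m$ and $R\le5\sqrt m$. For every $y\in[-1,1]$ there is a function $\psi_y:\mathbb R\to[0,18r/\zeta]$ such that:*

1. *$\mathbb E[\psi_y(Z)P(Z)]=\mathbb E\,P(Z)$ for every $P$ of degree at most $m$;*
2. *$\psi_y(z)=0$ whenever $|z|\le R$ and $|g(z)-y|>\zeta$.*

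*If $R=5\sqrt m$, we may also require $\psi_y(z)=0$ for $|z|>R$.*

*Proof.* Let $S$ be the set on which $\psi_y$ is allowed to be nonzero, and let $W=18r/\zeta$. The vectors $(\mathbb E[\psi(Z)Z^j])_{j\le m}$ with $0\le\psi\le W\mathbf 1_S$ form a compact convex set. By the separation theorem, it suffices to show that
$$\mathbb EP\le W\,\mathbb E[P_+\mathbf 1_S]\qquad\text{whenever }\deg P\le m\text{ and }\mathbb EP>0.$$

Cut each window at the extrema of $g$. On each resulting interval $J$, the function $g$ maps monotonically onto $[-1,1]$, and $|J|\le\pi w/r\le\pi c_1/\sqrt m$. Since $|g'|\le r^2/w$, we have
$$|S\cap J|\ge\frac{\zeta w}{r^2}\ge\frac{\zeta}{\pi r}\,|J|.$$
If $c_1\le1/16$, the Gaussian density varies on $J$ by a factor at most $e^{R|J|}\le e$.

For $z\in J$ and $z'\in S\cap J$, we have $P_+(z)\le P_+(z')+\int_J|P'|$. Integrate over $z$ and average over $z'$, both with Gaussian weight. This gives
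$$\mathbb E[P_+\mathbf 1_J]\le\frac{e\pi r}\zeta\,\mathbb E[P_+\mathbf 1_{S\cap J}]+e|J|\,\mathbb E[|P'|\mathbf 1_J].$$
If also $c_1\le1/(8e\pi C_F)$, Freud's inequality bounds the sum of the last terms over $J$ by $\mathbb E|P|/8$.

The region $|z|>R$ lies in $S$, except under the last requirement of the lemma. In that case, Cauchy–Schwarz and hypercontractivity give
$$\mathbb E[|P|\mathbf 1_{|Z|>R}]\le3^me^{-25m/4}\,\mathbb E|P|\le\mathbb E|P|/8.$$
In both cases,
$$\mathbb EP_+\le\frac{e\pi r}\zeta\,\mathbb E[P_+\mathbf 1_S]+\frac14\,\mathbb E|P|.$$
Since $\mathbb EP>0$, we have $\mathbb E|P|\le2\mathbb EP_+$. As $2e\pi<18$, it follows that $\mathbb EP\le\mathbb EP_+\le W\,\mathbb E[P_+\mathbf 1_S]$. ∎

### D.2 The hard distributions

Take parameters as in Lemma D.1, with $m$ even, and an integer $q$. Under $\mathbb P_0$, draw $\xi\sim\mathcal N(0,I_q)$. Independently, draw $y$ uniformly from $2K$ equally spaced points of $[-1,1]$, including the endpoints. For a unit vector $v$, let $\mathbb P_v$ have density $\psi_y(\langle v,\xi\rangle)$ with respect to $\mathbb P_0$. Choose
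$$0<\tau\le(3k+6\sqrt q/w)^{-r},\qquad d=\binom{q+r}r,\qquad\epsilon=\frac{\tau^2}{80K^2}.\tag{11}$$

Let $\bar\xi=\frac1{\sqrt2}\big(1,\frac{\xi}{2\sqrt q}\big)$. Map $(\xi,y)$ to the example $(\bar\xi^{\otimes r},\tau y)$ if $\|\xi\|\le2\sqrt q$, and to $(0,0)$ otherwise. The covariate lies in the unit ball of the $d$-dimensional space of symmetric tensors. Let $\mathcal D_0$ and $\mathcal D_v$ be the images of $\mathbb P_0$ and $\mathbb P_v$.

We now construct $k$ good lines for $\mathcal D_v$. Put $z=\langle v,\xi\rangle$. The roots of $\mathsf T_r$ lie in $[-1,1]$, so
$$\mathsf T_r\big((z-z_j)/w\big)=2^{r-1}\prod_{i=1}^r\langle a_{j,i},\bar\xi\rangle\qquad\text{with }\|a_{j,i}\|\le\sqrt2\,(k+2\sqrt q/w).$$
For $j<k$, let $\theta_j$ be the symmetrization of $\tau2^{r-1}\bigotimes_ia_{j,i}$. Let $\theta_k=0$. By (11), all these vectors have norm at most one. Examples mapped to $(0,0)$ have zero loss. Hence, almost surely under $\mathbb P_v$, the min-loss of $\Theta$ is at most
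$$\tau^2\zeta^2+\tau^2\,\mathbf 1\{|z|>R\}.\tag{12}$$

Let $\widehat\psi_{y,j}$ be the Hermite coefficients of $\psi_y$. By Lemma D.1, they vanish for $1\le j\le m$. The centered densities of $\mathbb P_v$ and $\mathbb P_{v'}$ therefore have inner product
$$\mathbb E_y\sum_{j>m}\widehat\psi_{y,j}^{\,2}\,\langle v,v'\rangle^j$$
in $L^2(\mathbb P_0)$. Let $\Xi$ be the mean absolute value of this quantity over independent uniform unit vectors $v,v'$.

**Lemma D.2.** *Let $U=(d/\epsilon)^a$ with $a\ge1$, and suppose $4U^2\sqrt\Xi\le1$. For every SQ learner of complexity $U$ with lists of size $K$, there are a vector $v$ and a valid oracle for $\mathcal D_v$ under which $\mathbb E\,L(h)\ge2\epsilon$.*

*Proof.* Fix a query $f$, viewed as a function of $(\xi,y)$. Let $s(v)$ be the sign of $\mathbb E_{\mathbb P_v}f-\mathbb E_{\mathbb P_0}f$. For uniform $v$, Cauchy–Schwarz gives
$$\mathbb E_v\big|\mathbb E_{\mathbb P_v}f-\mathbb E_{\mathbb P_0}f\big|\le\big\|\mathbb E_v\big[s(v)\,(\psi_y(\langle v,\xi\rangle)-1)\big]\big\|_{L^2(\mathbb P_0)}\le\sqrt\Xi .$$
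So $\mathbb E_{\mathcal D_0}f$ is a valid answer for all but a fraction $U\sqrt\Xi$ of the vectors $v$. Let the oracle give this answer whenever it is valid.

Fix the learner's coins, and let $h$ be its output when every query is answered according to $\mathcal D_0$. The $2K$ labels $\tau y$ are more than $\tau/K$ apart, so any list of size $K$ is farther than $\tau/(2K)$ from at least half of them. Under $\mathbb P_0$, the variable $y$ is independent of $\xi$, and $\|\xi\|\le2\sqrt q$ with probability at least $3/4$. Let $f_h$ be the min-loss of $h$, divided by $\tau^2$ and capped at one. Then $\mathbb E_{\mathcal D_0}f_h\ge1/(16K^2)$.

Treat $f_h$ as one more query. Since $(U+1)U\sqrt\Xi\le1/2$, all the answers are valid for at least half of the vectors $v$. For these $v$, the learner outputs $h$. As $U\ge80K^2$, its risk under $\mathcal D_v$ is at least
$$\tau^2\Big(\frac1{16K^2}-\frac1U\Big)\ge4\epsilon.$$
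Averaging over the coins and over $v$ proves the lemma. ∎

### D.3 Proof of Theorem 5.1(a)

Let $b=\lceil200a+b_0\rceil$, where $b_0$ is a large absolute constant. Let $r$ be even and tend to infinity. Set
$$m=br,\qquad q=b^2r,\qquad w=c_1\sqrt{r/b},\qquad\tau=b^{-2r},\qquad\zeta=e^{-R^2/12}.$$
Then $w=c_1r/\sqrt m$. Since $k\le b$, we have $R^2=c_1^2(k-1)^2r/b\le m$, so Lemma D.1 applies. Condition (11) holds because $3k+6b^{3/2}/c_1\le b^2$.

We have $d\le(e(b^2+1))^r\le b^{3r}$, and $1/\epsilon\le b^{5r}$ for large $r$. Thus $U^2\le b^{16ar}\le b^{0.08m}$. Also $\sum_j\widehat\psi_{y,j}^{\,2}=\mathbb E\,\psi_y(Z)^2\le18r/\zeta$, and $\mathbb E\langle v,v'\rangle^m\le(m/q)^{m/2}$. Hence
$$\sqrt\Xi\le\sqrt{18r}\;e^{m/24}\,b^{-m/4}.$$
It follows that $U^2\sqrt\Xi\to0$, so Lemma D.2 applies for large $r$.

Under $\mathbb P_v$, the first $m$ moments of $z$ are Gaussian. With $j=\lfloor R^2/6\rfloor$, Markov's inequality gives
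$$\mathbb P_v(|z|>R)\le(2j/R^2)^j\le3e^{-R^2/6}.$$
By (12), $\mathrm{OPT}\le4\tau^2e^{-R^2/6}$. Comparing the learner's guarantee with Lemma D.2 yields
$$\frac{\tau^2}{80K^2}\le C\big(4\tau^2e^{-R^2/6}\big)^\alpha.$$
Take logarithms, divide by $r$, and let $r\to\infty$. We obtain
$$\alpha\le\Big(1+\frac{c_1^2(k-1)^2}{24\,b\log b}\Big)^{-1}.$$
Since $b=O(a)$ and $k-1\ge k/2$, this proves part (a). ∎

### D.4 Proof of Theorem 5.1(b)

Let $m$ be the largest even integer with $5m\le c_1(k-1)$. If $m=0$, then $k$ is bounded by an absolute constant, and the claim follows from $a\ge1$.

Otherwise, take $r=1$ and $w=5\sqrt m/(k-1)\le c_1/\sqrt m$. Then $R=5\sqrt m$, so we may choose $\psi_y$ supported in $[-R,R]$. By (12), all residuals are at most $\lambda=\tau\zeta$. Take $\tau$ as large as (11) allows, and let $q\to\infty$. Then $d=q+1$, $\epsilon=\Theta(1/q)$ and $U=O(q^{2a})$.

Cramér's inequality gives $|\widehat\psi_{y,j}|\le2e^{R^2/4}$. The inner product $s=\langle v,v'\rangle$ has density proportional to $(1-s^2)^{(q-3)/2}$. Therefore
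$$\Xi\le4e^{R^2/2}\;\mathbb E\,\frac{|s|^m}{1-|s|}=O(q^{-m/2}),$$
where the implied constant does not depend on $q$ or $\zeta$.

Suppose $a<m/16$. Fix $q$ so large that $4U^2\sqrt\Xi\le1$ for every $\zeta$. Then choose $\zeta$ so small that $F(\tau\zeta)<\epsilon$. The learner guarantees expected risk below $2\epsilon$ on every $\mathcal D_v$, which contradicts Lemma D.2. Hence $a\ge m/16=\Omega(k)$. ∎
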